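\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{The price of maximizing over random effects:\\ a minimax penalty for hierarchical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Hierarchical likelihood replaces integration over the random effects by maximization of a penalized likelihood. With a fixed number of observations per subject, the resulting estimator is generally inconsistent. We determine what can be guaranteed by changing the penalty, allowing every penalty that does not depend on the data. Under regularity and identifiability conditions, a single random penalty, which couples the subjects, gives a root-$n$ consistent and asymptotically normal estimator with variance $2I^{-1}-I_c^{-1}$. Here $I$ and $I_c$ are the marginal and complete-data informations. Our main result is that this cannot be improved in the worst case. For every $\epsilon>0$ we construct smooth Gaussian models, with one fixed effect and one normal random effect, in which no penalty does better by more than $\epsilon$. Over regular one-parameter models whose fraction of missing information is at most $\gamma$, the worst-case efficiency of the best penalty is therefore exactly $1/(1+\gamma)$. The results concern statistical precision; no fast algorithm is claimed for the minimax penalty.

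\vspace{2ex} Keywords: asymptotic efficiency, h-likelihood, missing information, non-linear mixed effects model, penalized likelihood, Poisson process.

\section{INTRODUCTION}

The likelihood of a non-linear mixed effects model contains one integral for each subject. When the regression function solves a system of ordinary differential equations (ODE), as in viral dynamics, these integrals are costly. The hierarchical likelihood (h-likelihood) of Lee and Nelder (1996) suggests a way around them: subtract a penalty from the loglikelihood conditional on the random effects, and maximize over fixed and random effects together. Commenges, Jolly, Putter and Thi\'ebaut (2010) applied this idea to HIV dynamics and regarded the penalty as a choice left to the statistician. They showed that the maximum h-likelihood estimator (MHLE) converges to a value which depends on this choice and is in general not the true one, and they reduced the bias by bootstrap. Their point of view raises a basic question. Is the defect due to the penalty, or to maximization itself?

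Earlier work gives partial answers. Little and Rubin (1983) pointed out that maximizing over unobserved variables is unreliable. Changing the scale of the random effects changes the penalty, and Lee, Nelder and Pawitan (2006) call a scale canonical if joint maximization then reproduces the likelihood. Meng (2009) discusses the difficulty of finding a good scale. Han, Lee and Kim (2022) obtain one by letting it depend on the data. For Gaussian denoising, Gribonval (2011) showed that a suitable penalty turns the maximizer into the posterior mean. Corrections based on Laplace's approximation (Vonesh, 1996) or on orthogonalized scores (Bonhomme, Jochmans and Weidner, 2026) generally need the information per subject to grow. We know of no earlier bound showing a loss, relative to maximum likelihood, that holds for all data-independent penalties.

Our aim is to find the exact worst-case loss. We show that in every regular model one penalty achieves the asymptotic variance
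\begin{equation}\label{var}
2I^{-1}-I_c^{-1},
\end{equation}
where $I$ is the information of the observations and $I_c$ is the information we would have if the random effects were observed. We then construct smooth one-parameter models in which no data-independent penalty improves on (\ref{var}) by more than a prescribed amount. The competing penalties may depend on the model, the parameter and the sample size, and need not be smooth or additive over subjects.

The penalty achieving (\ref{var}) comes from a known representation of sampling as maximization over a Poisson process (Maddison, Tarlow and Minka, 2014; Li and El Gamal, 2018). Random codes play a similar role in minimum message length estimation (Wallace, 2005). Formula (\ref{var}) is also the variance obtained from one proper imputation of missing data (Rubin, 1987; Wang and Robins, 1998). The main contribution is the matching lower bound: in the worst case, maximizing over the random effects is worth exactly one imputation.

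Section 2 defines the model and the class of penalties. Section 3 gives the asymptotic distribution under the Poisson penalty. Section 4 proves the lower bound, and section 5 concludes.

\section{A POPULATION MODEL}

\subsection{Model for the observations}

The pairs $(Y_i,b_i)$, $i=1,\ldots,n$, are independent and identically distributed (iid). The random effect $b_i\in\R^R$ is unobserved and has a known distribution $P_b$. Given $b_i$, the observation $Y_i$ has a positive density $\exp l(y;\theta,b_i)$. Its marginal density is $p_\theta$. Unknown variances of random effects are included in $\theta$, by writing an individual parameter as a mean plus a multiple of a component of $b_i$. The main example is
\begin{equation}\label{nlme}
Y_i=g(\theta,b_i)+\varepsilon_i,\qquad b_i\ \mbox{standard normal},
\end{equation}
with independent Gaussian errors, where $g$ may be computed from an ODE system. The dimension of $Y_i$ does not change with $n$.

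We maximize over a compact set $\Theta\subset\R^q$, contained in the interior of a compact convex set $\Theta_1$. The true value $\theta^*$ is interior to $\Theta$, and $P^*$, $\E^*$ refer to it. We write $\E_\theta[\,\cdot\,|Y]$ for conditional expectation computed under $\theta$, and $\partial$ for differentiation in $\theta$. The two informations are
$$I_c=\var^*\,\partial l(Y;\theta^*,b),\qquad I=\var^*\,\partial\log p_{\theta^*}(Y).$$
When $q=1$, the fraction of missing information is $1-I/I_c$. We call a model regular if the following assumptions hold.

\medskip
\noindent{\bf A1} For each $y$, the function $l(y;\theta,b)$ is bounded above, continuous in $(\theta,b)$ and twice continuously differentiable in $\theta\in\Theta_1$. With $H(y,b)=1+\sup_{\Theta_1}(|\partial l|^2+\|\partial^2l\|)$, the function $K(y)=\sup_{\theta\in\Theta_1}\E_\theta[H^{q+1}|Y=y]$ is $P^*$-integrable.

\medskip
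\noindent{\bf A2} At $\theta^*$ we have $\E^*\partial l=0$ and $-\E^*\partial^2l=I_c$. The matrix $I$ is nonsingular, and no other $\theta\in\Theta_1$ gives the same distribution of $Y$.

\medskip
In model (\ref{nlme}), suppose that $g$ is twice continuously differentiable, that $g$, $\partial g$ and $\partial^2g$ are bounded by a polynomial in $|b|$, and that the error variances stay in a compact subset of $(0,\infty)$. Then A1 and the first sentence of A2 hold. Indeed $p_\theta(y)\ge c\exp(-C|y|^2)$, so the conditional probability of $|b|>r$ is at most $C'\exp(C|y|^2-r^2/4)$. Hence $K$ is bounded by a polynomial in $|y|$, and $Y$ has all moments. This covers smooth ODE models whose individual parameters range over a compact set on which the observed quantities are smooth.

\subsection{Penalties and scales}\label{scales}

Write $\bY=(Y_1,\ldots,Y_n)$ and $\bb=(b_1,\ldots,b_n)$. A {\em penalty} is a function $J:\Theta\times\R^{nR}\to(-\infty,+\infty]$, not identically infinite. It may depend on $n$ and on the model. It may be random, provided it is independent of the data. The MHLE $\hat\theta$ is the first component of a measurable maximizer $(\hat\theta,\hat\bb)$ of
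\begin{equation}\label{HL}
{\rm HL}(\theta,\bb)=\sum_{i=1}^n l(Y_i;\theta,b_i)-J(\theta,\bb).
\end{equation}
We consider only penalties for which the maximum is almost surely attained.

Suppose that $\bb$ has a smooth positive density $f$, and let $v=T(\bb)$ be a smooth change of variables. The h-loglikelihood on the scale $v$ is the joint log-density of $(\bY,v)$. It equals (\ref{HL}) with $J=-\log f+\log|\det T'|$. Conversely, every smooth finite $J(\bb)$ arises in this way: let $T$ replace the first coordinate of $\bb$ by the integral of $fe^J$ in that coordinate, starting from zero. Scales that depend on $\theta$ give penalties that depend on $\theta$, so they are also covered.

\section{A PENALTY FOR ALL REGULAR MODELS}

\subsection{Asymptotic distribution of the MHLE}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Independently, let $\bb^{(1)},\bb^{(2)},\ldots$ be iid with distribution $P_b^{\otimes n}$. Define
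\begin{equation}\label{pois}
J_n(\bb)=\min\{\log\Gamma_j:\ \bb^{(j)}=\bb\},
\end{equation}
with $\min\emptyset=+\infty$. This penalty involves neither $\theta$ nor $l$. Let $S_n=n^{-1/2}\sum_i\partial\log p_{\theta^*}(Y_i)$.

\begin{Theorem}\label{upper}
Assume A1--A2 and use the penalty (\ref{pois}). The maximum is almost surely attained, and for every bounded Lipschitz function $\psi$,
\begin{equation}\label{cond}
\E[\psi(\sqrt n(\hat\theta-\theta^*))\,|\,\bY]-\int\psi\,d\cN(I^{-1}S_n,\,I^{-1}-I_c^{-1})\longrightarrow0
\end{equation}
in $P^*$-probability. If the data are generated under $\theta_n=\theta^*+t_n/\sqrt n$ with $t_n$ bounded, then $\sqrt n(\hat\theta-\theta_n)$ converges in distribution to $\cN(0,\,2I^{-1}-I_c^{-1})$.
\end{Theorem}
{\bf Proof}. For $\theta=\theta^*+h/\sqrt n\in\Theta_1$, let $\Lambda(h)$ and $\Lambda_0(h)$ be the likelihood ratios of $\theta$ to $\theta^*$ based on $(\bY,\bb)$ and on $\bY$, respectively. Let $D=D(\bY,\bb)\ge1$ be the maximum of $\Lambda$ over $\theta\in\Theta$.

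{\em Step 1: the distribution of $\hat\bb$.} For given data, $L(\bb)=\max_\Theta\exp\sum_il(Y_i;\theta,b_i)$ is positive and bounded. Maximizing (\ref{HL}) amounts to minimizing $\Gamma_j/L(\bb^{(j)})$. By the mapping theorem, the points $(\Gamma_j/L(\bb^{(j)}),\bb^{(j)})$ form a Poisson process with intensity $ds\otimes L\,dP_b^{\otimes n}$. It has a unique first point, whose second component has distribution proportional to $L\,dP_b^{\otimes n}$. Thus, for every measurable set $A$,
\begin{equation}\label{tilt}
P\{(\bY,\hat\bb)\in A\,|\,\bY\}=\E^*[D1_A|\bY]\,/\,\E^*[D|\bY].
\end{equation}
On the right, $(\bY,\bb)$ is a complete sample from $P^*$.

{\em Step 2: classical expansions.} For almost every $y$, A1 bounds the first two derivatives of $e^l$ in $L^2(P_b)$, uniformly in $\theta$. We may therefore differentiate under the integral:
$$\partial\log p_\theta=\E_\theta[\partial l|Y],\qquad \partial^2\log p_\theta=\E_\theta[\partial^2l|Y]+\var_\theta(\partial l|Y).$$
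Both are continuous in $\theta$ and bounded by $K(Y)$. By A2, their expectations at $\theta^*$ are $0$ and $-I$. Apply the uniform law of large numbers to the Hessian near $\theta^*$ and to the loglikelihood ratio elsewhere. For some $c>0$, with probability tending to one,
\begin{equation}\label{tail}
\log\Lambda_0(h)\le h^TS_n-c|h|^2\quad\mbox{for all }\theta\in\Theta_1.
\end{equation}
Taylor's formula also gives local asymptotic normality, and hence contiguity, in both the marginal and the complete model. The complete model is identifiable and $I_c\ge I$. The usual maximum likelihood argument (van der Vaart, 1998, chapter 5) shows that under $P^*$, uniformly over the maximizers $h$ of $\Lambda$,
\begin{equation}\label{mle}
h=I_c^{-1}U_n+o_p(1),\qquad \log D=\tfrac12U_n^TI_c^{-1}U_n+o_p(1),
\end{equation}
where $U_n=n^{-1/2}\sum_i\partial l(Y_i;\theta^*,b_i)$.

{\em Step 3: uniform integrability.} We claim that
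\begin{equation}\label{ui}
P^*(A_n)\to0\quad\mbox{implies}\quad\E^*[D1_{A_n}|\bY]\to0\mbox{ in probability}.
\end{equation}
The Hessian of $\log\Lambda$ has norm at most $\bar H=n^{-1}\sum_iH(Y_i,b_i)$. Consider the ball of radius $\bar H^{-1/2}\le1$ around a maximizer; for large $n$ it corresponds to points of $\Theta_1$. The average of $\log\Lambda$ on this ball is at least $\log D-1/2$. By Jensen's inequality, $D\le c_q\bar H^{q/2}\int\Lambda(h)\,dh$.

For any nonnegative $V(\bY,\bb)$ we have $\E^*[\Lambda(h)V|\bY]=\Lambda_0(h)\E_\theta[V|\bY]$. Moreover $\E_\theta[\bar H^q|\bY]\le\bar K=n^{-1}\sum_iK(Y_i)=O_p(1)$. The Cauchy--Schwarz inequality gives
$$\E^*[D1_{A_n}|\bY]\le c_q\bar K^{1/2}\int\Lambda_0(h)\,P_\theta(A_n|\bY)^{1/2}\,dh.$$
By (\ref{tail}), the integral over $|h|>M$ is arbitrarily small in probability for large $M$. The integral over $|h|\le M$ has expectation at most $\int_{|h|\le M}P_\theta(A_n)^{1/2}dh$, which tends to zero by contiguity. This proves (\ref{ui}). Since $D\ge1$, it follows from (\ref{tilt}) that (\ref{mle}) also holds at $(\bY,\hat\bb)$.

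{\em Step 4: the limit.} Under $P^*$ and given $\bY$, the vector $U_n-S_n$ is a sum of independent centered terms. By Lindeberg's theorem and the law of large numbers, its conditional distribution tends to $\cN(0,I_c-I)$. Consider the measure
$$\exp(\tfrac12U^TI_c^{-1}U)\;\cN(S_n,I_c-I)(dU).$$
Up to a constant, it is the marginal in $U$ of
$$\exp(h^TU-\tfrac12h^TI_ch)\,dh\;\cN(S_n,I_c-I)(dU).$$
The marginal in $h$ is $\exp(h^TS_n-\frac12h^TIh)\,dh$, so these measures are finite. After normalization, $h$ is $\cN(I^{-1}S_n,I^{-1})$, while $h-I_c^{-1}U$ is $\cN(0,I_c^{-1})$ and independent of $U$. Hence $I_c^{-1}U$ is $\cN(I^{-1}S_n,I^{-1}-I_c^{-1})$.

By (\ref{mle}), (\ref{ui}) and the conditional central limit theorem, $\E^*[D\psi(U_n)|\bY]$ differs by $o_p(1)$ from the integral of $\psi$ against the first measure, for continuous $\psi$ with compact support. This extends to bounded continuous $\psi$: use (\ref{ui}) with $A_n=\{|U_n|>M_n\}$, where $M_n\to\infty$ slowly, and the tightness of $S_n$. Taking the ratio in (\ref{tilt}) proves (\ref{cond}).

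The conditional distribution of $\hat\theta$ given $\bY$ does not depend on the true parameter. By contiguity, (\ref{cond}) remains valid under $\theta_n$. Le Cam's third lemma shows that $I^{-1}S_n-t_n$ then tends to $\cN(0,I^{-1})$, which gives the last assertion.\eop

\subsection{A smooth version}

The same limit can be obtained from an h-likelihood in the sense of Lee and Nelder, if the whole vector of random effects may be transformed.

\begin{Corollary}
Assume A1--A2 and let $P_b$ have a smooth positive density. There are smooth random changes of variables $v=T_n(\bb)$, depending on neither the data nor $\theta$, such that the MHLE on the scale $v$ satisfies the conclusions of Theorem \ref{upper}.
\end{Corollary}
{\bf Proof}. Put $J^{(r)}(\bb)=-r^{-1}\log\sum_{j\le r}\exp\{-r\log\Gamma_j-r^2|\bb-\bb^{(j)}|^2\}$. This smooth function is within $(\log r)/r$ of $\min_{j\le r}\{\log\Gamma_j+r|\bb-\bb^{(j)}|^2\}$. Fix $n$ and the data. Since $l$ is continuous and bounded above, maximizers exist. At these maximizers, $\log\Gamma_j$ and $r|\bb-\bb^{(j)}|^2$ remain bounded as $r\to\infty$ for the minimizing index $j$. Every limit point is therefore a maximizer for (\ref{pois}).

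By Scheff\'e's lemma, the distributions of $\bY$ for $\theta\in\Theta$ form a compact set in total variation. We can thus choose $r_n$ such that, under every $\theta$ and with probability at least $1-1/n$, each maximizer for $J^{(r_n)}$ is within $1/n$ of a maximizer for (\ref{pois}). Section \ref{scales} converts $J^{(r_n)}$ into a scale.\eop

\section{A LOWER BOUND FOR ALL PENALTIES}

\subsection{A particular model}

Fix $k>0$. Let $a\ge2$ be a constant, later taken large, and put $N=\lceil\exp(a^2/2+a^{3/2})\rceil$. With $e_0,\ldots,e_N$ the standard basis of $\R^{N+1}$, define
$$\cU=\{\cos\beta\;e_0+\sin\beta\;e_j:\ 0\le\beta\le\pi/2,\ 1\le j\le N\}.$$
Choose $N$ separated intervals of $\R$, each of standard normal probability $(1-1/a)/N$. Let $u:\R\to\cU$ be infinitely differentiable and equal to $e_j$ on the $j$th interval. Between two intervals it travels through $e_0$, with all derivatives vanishing at the ends of each arc. The model is
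\begin{equation}\label{hard}
Y=(Y^0,Y^1,Y^2)=\big(\theta,\ a\,u(b),\ k\theta\,u(b)\big)+\varepsilon,\qquad\Theta=[-1,1],
\end{equation}
where $b\in\R$ and $\varepsilon\in\R^{2N+3}$ are independent and standard normal. It has the form (\ref{nlme}), it satisfies A1--A2, and $I_c=1+k^2$.

For most subjects one of $N$ markers is active, with an amplitude slightly too small for it to be located. This is the random energy model of Derrida (1981), close to its critical point. Let $I_W(\theta)$ be the information in $W=(Y^1,Y^2)$, so that $I=1+I_W$.

\begin{Lemma}\label{info}
As $a\to\infty$, $\sup_{\theta\in\Theta}I_W(\theta)\to0$.
\end{Lemma}
{\bf Proof}. Fisher information is convex under mixing, and for any distribution of $u$ on $\cU$ the information in $W$ is at most $k^2$. At a cost of $k^2/a$, we may therefore suppose that $u=e_\iota$ with $\iota$ uniform on $\{1,\ldots,N\}$.

Let $\mu=(a,k\theta)$. Let $\zeta$ be the component of $(\varepsilon^1_\iota,\varepsilon^2_\iota)$ along $\mu/|\mu|$, and $\eta_j$ the component of $(Y^1_j,Y^2_j)$ along $(-k\theta,a)/|\mu|$. The $\eta_j$ are iid standard normal and independent of the posterior probabilities $w_j=P(\iota=j|W)$. The score of $W$ is the conditional expectation of $k\varepsilon^2_\iota=k(k\theta\zeta+a\eta_\iota)/|\mu|$. Hence
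$$I_W^{1/2}\le k^2/a+k\Big(\E\sum_jw_j^2\Big)^{1/2}=k^2/a+k(\E w_\iota)^{1/2}.$$
Now $w_\iota=\exp(|\mu|^2/2+|\mu|\zeta)/(N\ell)$, where $\ell$ is the likelihood ratio of $W$ against pure noise. A change of measure gives $P(\ell\le\delta)\le\delta$. Also $|\mu|^2/2+|\mu|\zeta-\log N\le k^2/2+|\mu|\zeta-a^{3/2}$. Thus $w_\iota\in[0,1]$ tends to zero in probability, uniformly in $\theta$.\eop

An efficient estimator must therefore nearly ignore $W$. The next subsection shows that a maximizer of (\ref{HL}) cannot respond to $Y^0$ without also responding to the noise in $W$.

\subsection{An inequality for Gaussian maximizers}\label{gauss}

Fix $C>0$ and $\theta_0\in\Theta$. Let $G=(G_0,Z_1,\ldots,Z_n,Z_1',\ldots,Z_n')$ be standard normal, with $G_0\in\R$ and $Z_i,Z_i'\in\R^{N+1}$. A {\em candidate} $\alpha$ consists of a number $h_\alpha\in[-C,C]$ such that $\theta_\alpha=\theta_0+h_\alpha/\sqrt n\in\Theta$, vectors $u_{\alpha1},\ldots,u_{\alpha n}\in\cU$, and a real constant $c_\alpha$. Its value is
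$$X_\alpha=x_\alpha\cdot G+c_\alpha,\qquad x_\alpha=\big(h_\alpha,\ (au_{\alpha i})_i,\ (k\theta_\alpha u_{\alpha i})_i\big).$$
We consider a finite family of candidates. For any quantity $f=(f_\alpha(G))$, we write $\hat f$ for its value at the candidate with the largest $X_\alpha$. Let $m$ be a measurable function with $|m|\le C$, and put $r_\alpha=h_\alpha-m(G_0)$.

In this section $o(1)$ and $O(1)$ refer to the limit $n\to\infty$ followed by $a\to\infty$, with $k$ and $C$ fixed. They are uniform in $\theta_0$, in $m$ and in the family of candidates.

Remove duplicates and all candidates that win with probability zero. The winning regions of the others are polyhedra, and three of them meet only in codimension at least two. On a facet shared by $\alpha$ and $\alpha'$, consider surface measure multiplied by the density of $G$ and divided by $|x_\alpha-x_{\alpha'}|$. We denote by $\langle\cdot\rangle$ the integral for this measure, summed over unordered pairs. On such a facet, $f$ and $f'$ stand for $f_\alpha$ and $f_{\alpha'}$, and $[f]=f-f'$. The divergence theorem on each polyhedron gives
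\begin{equation}\label{green}
\E[G\cdot\hat v]=\E[\widehat{{\rm div}\,v}]+\langle[v]\cdot[x]\rangle
\end{equation}
for smooth vector fields $v_\alpha(G)$ which, with their derivatives, have polynomial growth. By Fubini's theorem, smoothness is needed only in the directions in which $v$ has nonzero components.

The overlap of two candidates is $\rho=n^{-1}\sum_iu_{\alpha i}\cdot u_{\alpha'i}\in[0,1]$. It defines a nonnegative bilinear form
$$\cE(f,\tilde f)=\langle(1-\rho)[f][\tilde f]\rangle.$$
Finally, let $\Omega$ be the antisymmetric linear map $(h,z,z')\mapsto k(a\sqrt n)^{-1}(0,-z',z)$, and put $\xi_\alpha=G\cdot\Omega x_\alpha$. Direct computation gives
\begin{equation}\label{omega}
x_\alpha\cdot\Omega x_{\alpha'}=k^2\rho\,(h_\alpha-h_{\alpha'}),\qquad k^2\le|\Omega x_\alpha|^2\le\kappa^2:=k^2(1+k^2/a^2).
\end{equation}

\begin{Lemma}\label{ident}
We have $\E[\hat\xi|G_0]=0$ and $\E e^{t\hat\xi}\le e^{t^2\kappa^2/2}$ for all real $t$. Moreover,
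$$\E[\hat r\hat\xi]=k^2\{\E[G_0\hat h]-\cE(h,h)\},\qquad\E\hat\xi^2=k^2\{1-\cE(h,\xi)\}+o(1).$$
\end{Lemma}
{\bf Proof}. Hold $G_0$ fixed and let $F=\delta\log\sum_\alpha\exp(X_\alpha/\delta)$, a smooth convex function. The map $G\mapsto G-t\Omega\nabla F(G)$ leaves $G_0$ unchanged. It is injective. Indeed, if $G$ and $\tilde G$ have the same image, antisymmetry gives $(G-\tilde G)\cdot(\nabla F(G)-\nabla F(\tilde G))=0$. By convexity the two gradients are then equal, and so $G=\tilde G$.

With $Q=(\nabla^2F)^{1/2}$, the Jacobian of this map is $\det({\rm Id}-tQ\Omega Q)$, which is at least $1$ because $Q\Omega Q$ is antisymmetric. A change of variables gives
$$\E[\exp(t\,G\cdot\Omega\nabla F-\tfrac12t^2|\Omega\nabla F|^2)\,|\,G_0]\le1.$$
We have $|\Omega\nabla F|\le\kappa$, and $\nabla F\to\hat x$ almost surely as $\delta\to0$. Fatou's lemma gives the exponential bound conditionally on $G_0$. Letting $t\to0$ from both sides gives $\E[\hat\xi|G_0]=0$.

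Apply (\ref{green}) to the fields equal to $h$ and to $\xi$ in the direction of $G_0$. We obtain
$$\langle[h]^2\rangle=\E[G_0\hat h],\qquad\langle[h][\xi]\rangle=\E[G_0\hat\xi]=0.$$
Next apply it to $h\,\Omega x$ and to $\xi\,\Omega x$. By (\ref{omega}),
$$\E[\hat h\hat\xi]=k^2\langle\rho[h]^2\rangle,\qquad\E\hat\xi^2=\E|\Omega\hat x|^2+k^2\langle\rho[h][\xi]\rangle.$$
These four identities and $\E[m(G_0)\hat\xi]=0$ prove the lemma.\eop

The next lemma uses the choice of $N$. Bounding the Gaussian measure of facets through the size of a Gaussian maximum is in the spirit of Nazarov (2003). The exact constant needed here comes from Step 3 of the proof.

\begin{Lemma}\label{fluct}
If $f$ is a fixed linear combination of $r$ and $\xi$, then $\cE(f,f)\le\E\hat f^2+o(1)$.
\end{Lemma}
{\bf Proof}. Fix a subject $i$. Write $u$ for $u_{\alpha i}$ and $Z=(Z^0,\ldots,Z^N)$ for $Z_i$. Since $\rho$ is an average over subjects, it suffices to prove, uniformly in $i$, that
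\begin{equation}\label{one}
\langle(1-u\cdot u')[f]^2\rangle\le\E\hat f^2+o(1).
\end{equation}

{\em Step 1: preliminary bounds.} The part of $\xi$ that involves $Z$ is at most $k^2|Z|/(a\sqrt n)$ in absolute value. Applying (\ref{green}) to the field $|Z|^2u$ in the directions of $Z$ bounds $\langle(1-u\cdot u')|Z|^2\rangle$ by a constant depending only on $a$. Deleting this part of $\xi$ therefore changes the square root of the left side of (\ref{one}), and each $L^p$ norm of $\hat f$, by a quantity of order $n^{-1/2}$ for fixed $a$. We may thus suppose that no $f_\alpha$ depends on $Z$. By Lemma \ref{ident}, $\E\hat f^8=O(1)$.

If $\psi_\alpha$ does not depend on $Z$, formula (\ref{green}) for the field $\psi u$ reads
\begin{equation}\label{stein}
\langle(1-u\cdot u')(\psi+\psi')\rangle=a^{-1}\E[\hat\psi\;\hat u\cdot Z].
\end{equation}
Let $Z^{\max}=\max_{j\ge1}|Z^j|$, so that $|\hat u\cdot Z|\le|Z^0|+Z^{\max}$. Since $\sqrt{2\log N}/a\to1$, we have $Z^{\max}/a\to1$ in $L^2$. Taking $\psi=f^2$ and $\psi=f^4$ gives
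\begin{equation}\label{mom}
\langle(1-u\cdot u')(f^2+f'^2)\rangle\le\E\hat f^2+o(1),\qquad\langle(1-u\cdot u')[f]^4\rangle=O(1).
\end{equation}
Write $u=\cos\beta\,e_0+\sigma e_j$ with $\sigma=\sin\beta$; the index $j$ is arbitrary if $\sigma=0$. Then
\begin{equation}\label{split}
1-u\cdot u'=d+\sigma\sigma'1_{j\ne j'},\qquad d=1-\cos(\beta-\beta'),
\end{equation}
and both terms are nonnegative.

{\em Step 2: the term $d$.} Formula (\ref{green}) for the field $\cos\beta$ in the direction of $Z^0$ gives $\langle[\cos\beta]^2\rangle\le1/a$. By concavity of the sine,
$$[\cos\beta]^2=2d\sin^2\{(\beta+\beta')/2\}\ge d(\sigma+\sigma')^2/2.$$
Facets with $\max(\sigma,\sigma')\ge\delta$ therefore contribute at most $2/(a\delta^2)$ to $\langle d\rangle$. By (\ref{stein}) with $\psi=1_{\sigma<\delta}$, the others contribute at most $(1+\delta\,\E Z^{\max})/a$. With $\delta=a^{-1/3}$ we get $\langle d\rangle=o(1)$. The Cauchy--Schwarz inequality and (\ref{mom}) yield $\langle d[f]^2\rangle=o(1)$.

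{\em Step 3: the cross term.} Expand $[f]^2=f^2+f'^2-2ff'$. By (\ref{mom}), (\ref{split}) and Step 2, it remains to show that
\begin{equation}\label{cross}
2\langle\sigma\sigma'1_{j\ne j'}ff'\rangle\ge-o(1).
\end{equation}
Condition on all coordinates of $G$ other than $Z^1,\ldots,Z^N$. Let $M_0$ be the largest value among candidates with $\sigma=0$, or $-\infty$ if there are none. It is now a constant. Let $M_j$ be the largest value among candidates with index $j$ and $\sigma>0$, omitting indices for which there are none. Each $M_j$ is a strictly increasing, piecewise linear function of $Z^j$ alone, so the $M_j$ are independent.

Let $z_j(y)$ be the inverse of this function. Let $\sigma_j(y)$ and $f_j(y)$ belong to the candidate attaining $M_j=y$. With $\phi$ and $\Phi$ the standard normal density and distribution function, $M_j$ has distribution function $\Phi(z_j)$ and density $\phi(z_j)/(a\sigma_j)$. Put
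$$\lambda=\phi/\Phi,\qquad\lambda_j(y)=\lambda(z_j(y)),\qquad\Psi(y)=\prod_j\Phi(z_j(y)).$$
Parametrize each facet in (\ref{cross}) by the common value $y$ of its two candidates. The left side of (\ref{cross}) is then the expectation of
$$\frac1{a^2}\int_{M_0}^\infty\sum_{j\ne j'}\lambda_jf_j\,\lambda_{j'}f_{j'}\,\Psi\,dy\ \ge\ -\frac1{a^2}\int_{M_0}^\infty\sum_j\lambda_j^2f_j^2\,\Psi\,dy,$$
where the first sum is over ordered pairs and we used $(\sum_j\lambda_jf_j)^2\ge0$.

The conditional density of winning with index $j$ at a value $y>M_0$ is $\lambda_j\Psi/(a\sigma_j)$. The expectation of the right side is therefore $-a^{-1}\E[\hat\sigma\,\lambda(Z^{\hat\jmath})\,\hat f^2]$. On the event $\hat\sigma>0$ we have $\Phi(Z^{\hat\jmath})\ge\Psi(\max_{j\ge1}M_j)$, and the latter variable is uniform on $(0,1)$. Since $\lambda$ is decreasing and $\lambda(z)\le1+|z|$, it follows that $\E[\hat\sigma^2\lambda(Z^{\hat\jmath})^2]\le\E(1+|Z^0|)^2$. The Cauchy--Schwarz inequality proves (\ref{cross}).\eop

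\begin{Lemma}\label{key}
With $\omega=(1+k^2)^{-2}$,
$$\E(\hat h-m(G_0))^2\ \ge\ (1-\omega)\,\E[G_0\hat h]-\omega k^2-o(1).$$
The same holds for an infinite family with finite supremum $F(G)=\sup_\alpha X_\alpha$, if $\hat h$ is defined as $\partial F/\partial G_0$.
\end{Lemma}
{\bf Proof}. Let $\nu=(k^2+2)\omega/2$. Then
$$\nu^2\le\omega,\qquad2\nu k^2=1-\omega,\qquad2(\nu-\omega)=\omega k^2.$$
Write $\Delta(f)=\E\hat f^2-\cE(f,f)$. Lemma \ref{fluct} gives
$$\Delta(r-\nu\xi)+(\omega-\nu^2)\Delta(\xi)+\omega\,\cE(h-\xi,h-\xi)\ge-o(1).$$
Since $[r]=[h]$, the left side equals
$$\E\hat r^2-2\nu\E[\hat r\hat\xi]+\omega\E\hat\xi^2-(1-\omega)\cE(h,h)+\omega k^2\cE(h,\xi).$$
Substitute the two identities of Lemma \ref{ident}. All terms in $\cE$ cancel, leaving $\E\hat r^2-(1-\omega)\E[G_0\hat h]+\omega k^2+o(1)$.

For an infinite family, a countable dense subset of $\{(x_\alpha,c_\alpha)\}$ has the same supremum. Thus $F$ is an increasing limit of maxima of finite families. Pointwise convergence of finite convex functions implies convergence of their gradients almost everywhere (Rockafellar, 1970, Theorems 24.5 and 25.5). Since $|\hat h|\le C$ and the bound is uniform over finite families, dominated convergence completes the proof.\eop

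\subsection{The risk of the MHLE}

Let $p_M(t)=M^{-1}\cos^2(\pi t/2M)$, a probability density on $[-M,M]$. Define the truncated risk
$$\mathcal R_{n,L}(\theta)=\E_\theta\min\{n(\hat\theta-\theta)^2,L\}.$$

\begin{Theorem}\label{lower}
For every $k>0$ and $\epsilon>0$ there are constants $a$, $M$ and $L$ such that model (\ref{hard}) has $I_c=1+k^2$ and $1\le I\le1+\epsilon$ throughout $\Theta$, and the following holds. For every sequence of data-independent penalties and every $\theta_0\in(-1,1)$, the MHLE satisfies
\begin{equation}\label{lb}
\liminf_{n\to\infty}\int\mathcal R_{n,L}(\theta_0+t/\sqrt n)\,p_M(t)\,dt\ \ge\ 2-I_c^{-1}-\epsilon\ \ge\ 2I^{-1}-I_c^{-1}-\epsilon.
\end{equation}
If $\sqrt n(\hat\theta-\theta)$ has a limiting distribution under each $\theta\in(-1,1)$, its second moment is at least $2-I_c^{-1}-\epsilon$ for almost every $\theta$.
\end{Theorem}
{\bf Proof}. The bounds below are uniform in the penalty, so by conditioning we may take it to be deterministic. Fix $M>0$ and $C\ge M+2$, and let $L=(C+M)^2$.

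{\em Step 1: localization.} Write $\theta=\theta_0+h/\sqrt n$ and $s=\sqrt n(\bar Y^0-\theta_0)$. Up to a term free of $(\theta,\bb)$, the function (\ref{HL}) is
$$hs+\sum_i\{a\,u(b_i)\cdot Y_i^1+k\theta\,u(b_i)\cdot Y_i^2\}+c(\theta,\bb),$$
where $c$ does not depend on the data. If the penalty is infinite whenever $|h|\le C$, the risk in (\ref{lb}) is at least $(C-M)^2>2$ and there is nothing to prove. Otherwise let $F$ be the supremum of this expression over all $\bb$ and all $\theta\in\Theta$ with $|h|\le C$. It is a finite convex function of $s$ and the $W_i$.

Put $\tilde h=\partial F/\partial s\in[-C,C]$, and let $h^\dagger=\sqrt n(\hat\theta-\theta_0)$. If $|h^\dagger|\le C$, the maximizer supplies a subgradient of $F$, so $\tilde h=h^\dagger$ almost surely on this event. Hence, for $|t|\le M$,
\begin{equation}\label{trunc}
(\tilde h-t)^2\le\Big(\frac{C+M}{C-M}\Big)^2\min\{(h^\dagger-t)^2,L\}.
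\end{equation}

{\em Step 2: fixing the distribution of $W$.} Under $\theta_0+t/\sqrt n$, the statistic $s$ is $\cN(t,1)$ and independent of the $W_i$. Keep this distribution for $s$, but generate the $W_i$ under $\theta_0$. For one subject, the squared $L^2$ distance between the square roots of the two densities of $W$ is at most $M^2\sup I_W/(4n)$. The total variation distance for $n$ subjects is therefore at most $M(\sup I_W)^{1/2}/2$. By Lemma \ref{info}, the change in $\E(\tilde h-t)^2$ is $o(1)$.

{\em Step 3: bias and variance.} Under this new distribution, condition on the true random effects. Center $s$ and the $W_i$, and absorb their means in the constants $c_\alpha$. We are then in the setting of section \ref{gauss}, with $G_0=s-t$.

The function $\bar m(s)=\E[\tilde h|s]$ does not depend on $t$. Let $B(t)=\E\bar m(s)-t$. Differentiating the normal density gives $1+B'(t)=\E[G_0\tilde h]$, and the Cauchy--Schwarz inequality gives $\var\,\bar m(s)\ge(1+B')^2$. Apply Lemma \ref{key} with $m(G_0)=\bar m(t+G_0)$:
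\begin{align*}
\E(\tilde h-t)^2&=B^2+\var\,\bar m(s)+\E(\tilde h-\bar m(s))^2\\
&\ge B^2+(1+B')^2+(1-\omega)(1+B')-\omega k^2-o(1)\\
&\ge2-I_c^{-1}+B^2+(3-\omega)B'-o(1).
\end{align*}
We integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). Since $\int p_M'^2/p_M=\pi^2/M^2$,
$$\int\{B^2+(3-\omega)B'\}p_M=\int\{B^2p_M-(3-\omega)Bp_M'\}\ge-\frac{9\pi^2}{4M^2}.$$
Average over the true random effects and use Step 2 and (\ref{trunc}). The integral in (\ref{lb}) is at least
$$\Big(\frac{C-M}{C+M}\Big)^2\Big\{2-I_c^{-1}-\frac{9\pi^2}{4M^2}-o(1)\Big\}.$$
Choose $M$, then $C$, and then $a$ large enough. This proves (\ref{lb}), and Lemma \ref{info} gives $I\le1+\epsilon$.

{\em Step 4: pointwise limits.} If limiting distributions exist, $\mathcal R_{n,L}$ converges pointwise and boundedly to a function $\mathcal R_L$. Integrate (\ref{lb}) over $\theta_0$ in a compact subinterval of $(-1,1)$. The shift by $t/\sqrt n$ changes the integral by at most $2LM/\sqrt n$. By Fatou's lemma, the average of $\mathcal R_L$ on every such interval is at least $2-I_c^{-1}-\epsilon$. So is $\mathcal R_L$ itself, almost everywhere.\eop

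For $q=1$, define the local asymptotic risk of a sequence of penalties by
$$\mathcal R=\sup_{M,L}\ \limsup_{n\to\infty}\ \sup_{|t|\le M}\mathcal R_{n,L}(\theta^*+t/\sqrt n).$$
An efficient estimator has $I\mathcal R=1$.

\begin{Corollary}
Let $0<\gamma<1$. Let $\mathcal M_\gamma$ consist of the one-parameter models, with their true values, that satisfy A1--A2 and $1-I/I_c\le\gamma$. Then
$$\sup_{\mathcal M_\gamma}\ \inf_{\rm penalties}\ I\,\mathcal R\ =\ 1+\gamma.$$
The value is unchanged if only infinitely differentiable models of the form (\ref{nlme}), with one random effect, are allowed.
\end{Corollary}
{\bf Proof}. By Theorem \ref{upper}, the penalty (\ref{pois}) gives $I\mathcal R=2-I/I_c\le1+\gamma$. For the converse, choose $k$ with $k^2/(1+k^2)=\gamma$. The model of Theorem \ref{lower} has $I\ge1$, so it belongs to $\mathcal M_\gamma$, and every sequence of penalties has $I\mathcal R\ge1+\gamma-\epsilon$.\eop

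\section{CONCLUSION}

In regular models, the inconsistency of joint maximization can be removed by changing the penalty alone, even with a fixed number of observations per subject. Its inefficiency cannot always be removed. For one parameter, the worst-case relative increase in variance equals the fraction of missing information, so the efficiency of the best penalty can be arbitrarily close to one half. Since the lower bound covers every data-independent scale of the random effects, no such choice of scale can make the MHLE efficient in general.

The lower bound concerns the worst case. Its models have a large, though fixed, number of measurements per subject, and particular models allow more: in a linear mixed model with known variances, the usual penalty is efficient. We have not determined the best penalty for a given HIV model. The minimax penalty couples all subjects and serves as a statistical benchmark, without the computational advantage that motivated h-likelihood.

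Procedures that adjust the criterion using the data, or that modify the maximizer afterwards, are outside the lower bound. This includes the bootstrap correction of Commenges et al. (2010), and also averaging. By (\ref{cond}), the mean of $m$ estimators computed with independent copies of (\ref{pois}) has asymptotic variance $I^{-1}+m^{-1}(I^{-1}-I_c^{-1})$. Theorem \ref{lower} shows that a method which is efficient in all regular models must go beyond a single maximization with a data-independent penalty.

\section*{REFERENCES}
{\setlength{\parindent}{-8mm}\setlength{\leftskip}{8mm}\setlength{\parskip}{1mm}
\noindent\hspace{-8mm}Bonhomme, S., Jochmans, K. and Weidner, M. (2026) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Commenges, D., Jolly, D., Putter, H. and Thi\'ebaut, R. (2010) Inference in HIV dynamics models via hierarchical likelihood. arXiv:1002.0425.

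Derrida, B. (1981) Random-energy model: an exactly solvable model of disordered systems. {\em Physical Review B}, {\bf 24}, 2613--2626.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, {\bf 1}, 59--79.

Gribonval, R. (2011) Should penalized least squares regression be interpreted as maximum a posteriori estimation? {\em IEEE Transactions on Signal Processing}, {\bf 59}, 2405--2410.

Han, J., Lee, Y. and Kim, J.K. (2022) Maximum likelihood imputation. arXiv:2207.09891.

Lee, Y. and Nelder, J.A. (1996) Hierarchical generalized linear models. {\em Journal of the Royal Statistical Society, Series B}, {\bf 58}, 619--678.

Lee, Y., Nelder, J.A. and Pawitan, Y. (2006) {\em Generalized Linear Models with Random Effects}. Chapman \& Hall.

Li, C.T. and El Gamal, A. (2018) Strong functional representation lemma and applications to coding theorems. {\em IEEE Transactions on Information Theory}, {\bf 64}, 6967--6978.

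Little, R.J.A. and Rubin, D.B. (1983) On jointly estimating parameters and missing data by maximizing the complete-data likelihood. {\em The American Statistician}, {\bf 37}, 218--220.

Maddison, C.J., Tarlow, D. and Minka, T. (2014) A* sampling. {\em Advances in Neural Information Processing Systems}, {\bf 27}.

Meng, X.-L. (2009) Decoding the h-likelihood. {\em Statistical Science}, {\bf 24}, 280--293.

Nazarov, F. (2003) On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. {\em Lecture Notes in Mathematics}, {\bf 1807}, 169--187.

Rockafellar, R.T. (1970) {\em Convex Analysis}. Princeton University Press.

Rubin, D.B. (1987) {\em Multiple Imputation for Nonresponse in Surveys}. Wiley.

van der Vaart, A. (1998) {\em Asymptotic Statistics}. Cambridge University Press.

Vonesh, E.F. (1996) A note on the use of Laplace's approximation for nonlinear mixed-effects models. {\em Biometrika}, {\bf 83}, 447--452.

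Wallace, C.S. (2005) {\em Statistical and Inductive Inference by Minimum Message Length}. Springer.

Wang, N. and Robins, J.M. (1998) Large-sample theory for parametric multiple imputation procedures. {\em Biometrika}, {\bf 85}, 935--948.\par}

\end{document}
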